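# The solution set of the extended linear complementarity problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Schutter and De Moor described all solutions of the Extended Linear Complementarity Problem (ELCP) by the central rays, extreme rays and cross-complementary sets that their algorithm computes. We give a short proof of this theorem, including the correctness of the algorithm in exact arithmetic and the absence of redundant rays. The core of the proof is a ratio test followed by one induction on the constraints. It uses neither the theory of faces and adjacency, nor Minkowski's theorem, nor the correctness of the double description method. No pointedness or nondegeneracy is assumed.

**Keywords:** extended linear complementarity problem, double description method, minimal support.

## 1 Introduction

### 1.1 Overview

The main theorem of De Schutter and De Moor [4, Theorem 4.11, with its inhomogeneous form Theorem 4.13] parametrizes the solution set of an ELCP. Their algorithm returns two finite sets of vectors $\mathcal C$ and $\mathcal E$, and a family $\Gamma$ of subsets of $\mathcal E$. The theorem says that the solutions of the homogeneous problem form the set

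$$\bigcup_{G\in\Gamma}\bigl(\operatorname{span}\mathcal C+\operatorname{cone}G\bigr).$$

The existence of some description of this kind follows quickly from Minkowski's theorem. The difficulty is to show that the computed sets provide one. The algorithm is a variant of the double description method [9]. It combines only certain pairs of rays, it deletes rays as it proceeds, and it selects the pairs by inspecting only the rays that are left.

Both [4] and the related analysis of Burton [1] handle this by comparing the computed rays with the extreme rays of the surrounding polyhedral cone. They therefore need the theory of that cone, and a further argument that the deletions do not spoil the adjacency test.

We work inside the solution set and show directly that the algorithm keeps one vector for each minimal nonempty support. Adjacency theory is replaced by a cancellation. If
$$\alpha e+\beta f=\gamma g+\delta f$$
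with nonnegative vectors and positive coefficients, then removing the smaller multiple of $f$ shows that one of the supports of $e$ and $g$ contains the other.

Section 2 formulates the problem and discusses earlier work. Section 3 contains the ratio test. In Section 4 we carry out the induction, check that the shortcuts used in [4] do not change the output, and deduce the theorem. Section 5 gives an example.

### 1.2 Notations and definitions

The cardinality of a finite set $G$ is $\#G$. If $G$ consists of vectors, then $\operatorname{cone}G$ is the set of their nonnegative combinations, with $\operatorname{cone}\emptyset=\{0\}$. The symbols $a$ and $a_i$ denote row vectors. All computations are exact.

The following terms are needed only to interpret the result. A *face* of a polyhedron is the polyhedron itself or its intersection with a supporting hyperplane. The *lineality space* of a polyhedral cone is the largest linear subspace that it contains. If this space has dimension $t$, then the faces of dimension $t+1$ are the *minimal proper faces*. In [4], basis vectors of the lineality space are called *central rays*, and representatives of the minimal proper faces are called *extreme rays*.

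## 2 The Extended Linear Complementarity Problem

### 2.1 Problem formulation

The data are real matrices $A,B$, vectors $b,d$, and nonempty sets $\phi_1,\dots,\phi_m$ of row indices of $A$. We call these sets *groups*. The ELCP asks for the vectors $x$ with

$$Ax\geqslant b,\qquad Bx=d,\qquad \sum_{j=1}^m\prod_{i\in\phi_j}(Ax-b)_i=0. \tag{1}$$

The last equation is the *complementarity condition*. All its factors are nonnegative, so it says that no group consists entirely of strict inequalities.

### 2.2 The homogeneous ELCP

Until Section 4.4 we study the problem

$$Pu\geqslant0,\qquad Qu=0,\qquad \sum_{j=1}^m\prod_{i\in\phi_j}(Pu)_i=0,\qquad u\in\mathbb R^n. \tag{2}$$

An equation is an inequality that forms a group by itself. So we list the rows of $P$ and $Q$ in any order as $a_1,\dots,a_r$, renumber the groups accordingly, and add a group $\{i\}$ for each row $a_i$ of $Q$.

**Definition 2.1** *A set of indices is admissible if it contains no group. For $0\leqslant k\leqslant r$, the support of $u$ at stage $k$ is $\sigma_k(u)=\{i\leqslant k\mid a_iu\neq0\}$. We put*

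$$\mathcal S_k=\{u\mid a_iu\geqslant0\text{ for all }i\leqslant k,\text{ and }\sigma_k(u)\text{ is admissible}\},\qquad \mathcal L_k=\{u\mid\sigma_k(u)=\emptyset\}.$$

Subsets of admissible sets are admissible. Hence $\mathbb R^n=\mathcal S_0\supseteq\dots\supseteq\mathcal S_r$, and $\mathcal S_r$ is the solution set of (2). If the vectors $v_j$ satisfy the first $k$ inequalities, then

$$\sigma_k\Bigl(\ell+\sum_j\kappa_jv_j\Bigr)=\bigcup_{j:\,\kappa_j>0}\sigma_k(v_j)\qquad\text{for }\ell\in\mathcal L_k\text{ and }\kappa_j\geqslant0. \tag{3}$$

### 2.3 Link with earlier work

The rule for combining rays and the combinatorial test for selecting pairs belong to the double description method of Motzkin, Raiffa, Thompson and Thrall [9]. De Moor, Vandenberghe and Vandewalle [3] used this method for complementarity problems in nonnegative variables, and [4] extends their algorithm. The proof in [4] builds on [9] and on the face structure of polyhedral cones. It treats deleted rays by an argument about interiors of faces, and cross-complementarity by expanding the products in (2).

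The shortest earlier route that we know combines Fukuda and Prodon [5] (restated in [6, Section 2.2.1]) with Burton's analysis of a filtering method due to Letscher [1, Section 3.2]. It establishes in turn that:

1. combining all pairs of rays on opposite sides of a new hyperplane gives enough generators;
2. the adjacent pairs suffice and give no redundant rays;
3. adjacency is equivalent to the combinatorial test;
4. filtering retains exactly the admissible rays of the unfiltered algorithm;
5. the test stays valid after filtering, for pairs with an admissible sum.

These statements concern pointed cones or polytopes, so the lineality space must still be added. Our Proposition 4.1 takes the place of the whole chain and uses none of its links.

Several of our tools are known. Formula (3) and the inheritance of admissibility by subsets are used in [1]. Property 3.2 is Rockafellar's decomposition argument [11], in the form given by Müller and Regensburger [10, Lemma 2 and Theorem 3]. Minimal supports are standard in the study of metabolic networks. Schuster et al. [12] validate an algorithm for support-minimal fluxes, Larhlimi and Bockmayr [8] work modulo the lineality space, and Dague [2] studies the nonconvex sets obtained by imposing further constraints. Kaibel [7] proves finite generation of polyhedral cones without using faces. Our contribution is the direct induction for the algorithm with deletions, built on the cancellation described above.

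## 3 The solution set of the homogeneous ELCP

In this section the stage $k$ is fixed and omitted from the notation.

**Definition 3.1** *A vector $u\in\mathcal S\setminus\mathcal L$ is elementary if no vector of $\mathcal S\setminus\mathcal L$ has a support strictly contained in $\sigma(u)$. For a finite set $\mathcal E\subseteq\mathcal S\setminus\mathcal L$ and any vector $u$, let*

$$\mathcal E(u)=\{e\in\mathcal E\mid\sigma(e)\subseteq\sigma(u)\}.$$

*We call $\mathcal E$*

- *complete if $u\in\mathcal L+\operatorname{cone}\mathcal E(u)$ for every $u\in\mathcal S$;*
- *reduced if $\mathcal E(e)=\{e\}$ for every $e\in\mathcal E$.*

**Property 3.2**

*(a) If $u$ is elementary, $v\in\mathcal S\setminus\mathcal L$ and $\sigma(v)\subseteq\sigma(u)$, then $u-\kappa v\in\mathcal L$ for some $\kappa>0$.*

*(b) A finite set $\mathcal E\subseteq\mathcal S\setminus\mathcal L$ is complete if $\mathcal E(u)\neq\emptyset$ for every elementary $u$.*

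**Proof:** For any $u,v\in\mathcal S\setminus\mathcal L$ with $\sigma(v)\subseteq\sigma(u)$, put

$$\kappa=\min_{i\in\sigma(v)}\frac{a_iu}{a_iv}>0.$$

Then $u-\kappa v$ satisfies the inequalities and its support is strictly contained in $\sigma(u)$. In particular it lies in $\mathcal S$. If $u$ is elementary, that support must be empty, which gives (a).

For (b) we use induction on $\#\sigma(u)$, the case $u\in\mathcal L$ being trivial. If $u\in\mathcal S\setminus\mathcal L$, then $\sigma(u)$ contains the support of an elementary vector, so there is a $v\in\mathcal E(u)$. Apply the induction hypothesis to $u-\kappa v$, and note that $\mathcal E(u-\kappa v)\subseteq\mathcal E(u)$. □

## 4 The algorithm finds all solutions

### 4.1 Compute the rays

**Algorithm 1** (the method of [4] without its shortcuts)

**Input:** the rows $a_1,\dots,a_r$ and the groups.

**Initialization:** $\mathcal C$ is the standard basis of $\mathbb R^n$, and $\mathcal E=\emptyset$.

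**Main loop:** for $k=1,\dots,r$, put $a=a_k$ and form a list of *candidates*.

- *Case I: $a$ vanishes on $\mathcal C$.* Keep $\mathcal C$. The candidates are the $e\in\mathcal E$ with $ae\geqslant0$, and the vectors
$$e*f=(ae)f-(af)e$$
for those $e,f\in\mathcal E$ with $ae>0>af$ that pass the test
$$\mathcal E(e+f)=\{e,f\}. \tag{4}$$
The supports in this test are taken at stage $k-1$.

- *Case II: $ac\neq0$ for some $c\in\mathcal C$.* Choose such a $c$, rescale it so that $ac=1$, and put $\pi(v)=v-(av)c$. Replace $\mathcal C$ by $\pi(\mathcal C\setminus\{c\})$. The candidates are $c$ and the vectors $\pi(e)$ with $e\in\mathcal E$.

Finish the step by replacing $\mathcal E$ with the set of candidates whose support at stage $k$ is admissible.

**Output:** $\mathcal C,\mathcal E$.

Between steps we allow elements of $\mathcal C$ to be multiplied by nonzero numbers, and elements of $\mathcal E$ by positive numbers. This does not affect the assertions below.

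**Proposition 4.1** *After step $k$, the set $\mathcal C$ is a basis of $\mathcal L_k$, and $\mathcal E$ is a complete and reduced subset of $\mathcal S_k\setminus\mathcal L_k$.*

**Proof:** This is clear for $k=0$. Let unprimed symbols refer to stage $k-1$, where we assume the claim, and primed symbols to stage $k$.

Every candidate satisfies the first $k$ inequalities and has nonempty support at stage $k$. So $\mathcal E'\subseteq\mathcal S'\setminus\mathcal L'$. Apart from the assertion about $\mathcal C'$, it suffices to prove:

(i) if $v,w$ are candidates and $\sigma'(v)\subseteq\sigma'(w)$, then $v=w$;

(ii) if $u$ is elementary at stage $k$, then $\sigma'(w)\subseteq\sigma'(u)$ for some candidate $w$.

Indeed, (i) makes $\mathcal E'$ reduced. The candidate in (ii) has admissible support and is therefore retained, so $\mathcal E'$ is complete by Property 3.2(b).

*Case I.* Here $\mathcal L'=\mathcal L$, so $\mathcal C'=\mathcal C$ is a basis of it.

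Call $e$ the parent of the candidate $e$, and call $e,f$ the parents of $e*f$. The set of parents of any candidate $w$ is exactly $\mathcal E(w)$, by reducedness or by (3) and (4). Thus in (i) the parents of $v$ are among those of $w$. If $v\neq w$, the only possibility is $w=e*f$ and $v=e$. But $ae>0=a(e*f)$, which contradicts $\sigma'(v)\subseteq\sigma'(w)$.

For (ii), note that $u\in\mathcal S\setminus\mathcal L$. Completeness gives

$$au=\sum_{e\in\mathcal E(u)}\kappa_e\,ae,\qquad\text{with }\kappa_e\geqslant0\text{ not all zero}.$$

If $au>0$, take for $w$ an $e\in\mathcal E(u)$ with $ae>0$. If some $e\in\mathcal E(u)$ has $ae=0$, take $w=e$. In the remaining case $au=0$ and $a$ vanishes nowhere on $\mathcal E(u)$, so there are $e,f\in\mathcal E(u)$ with $ae>0>af$.

For *every* such pair we have $\emptyset\neq\sigma'(e*f)\subseteq\sigma'(u)$, and hence $e*f\in\mathcal S'\setminus\mathcal L'$. By Property 3.2(a), $u$ is a positive multiple of $e*f$ modulo $\mathcal L$. Fix one pair $e,f$, and let $g\in\mathcal E(u)$ have $ag>0$. Using both pairs $e,f$ and $g,f$, we obtain

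$$\alpha e+\beta f\equiv u\equiv\gamma g+\delta f\pmod{\mathcal L},\qquad\alpha,\beta,\gamma,\delta>0.$$

Subtract $\min(\beta,\delta)f$ from both sides. By (3), one of $\sigma(e)$ and $\sigma(g)$ contains the other. Since $\mathcal E$ is reduced, $g=e$. Symmetrically, $g\in\mathcal E(u)$ and $ag<0$ imply $g=f$. Therefore $\mathcal E(e+f)\subseteq\mathcal E(u)=\{e,f\}$. The pair passes test (4), and we take $w=e*f$.

*Case II.* The map $\pi$ projects $\mathcal L$ onto $\mathcal L'$ with kernel $\mathbb Rc$, so $\mathcal C'$ is a basis of $\mathcal L'$. Moreover,

$$\sigma'(\pi(e))=\sigma(e),\qquad\sigma'(c)=\{k\}.$$

This gives (i). In (ii), if $\sigma(u)=\emptyset$, then $\sigma'(u)=\{k\}$ and we take $w=c$. Otherwise completeness provides an $e\in\mathcal E(u)$, and we take $w=\pi(e)$. □

### 4.2 Take the shortcuts of the original algorithm into account

This subsection serves only to identify the output of Algorithm 1 with that of Algorithms 1 and 2 of [4].

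Those algorithms process first the rows of $P$ that occur in a group, then the rows of $Q$, and then the other rows of $P$. Their Cases 1 and 2 form our Case I, and their Case 3 is our Case II up to scaling. Their partial complementarity condition is admissibility. For a row $a_k$ of $Q$, our group $\{k\}$ removes the candidates with $a_kw>0$, which their Algorithm 2 omits as well.

The remaining difference is the selection of pairs. Call a row $a_i$ of $P$ *dropped* if step $i$ falls under Case I and no $e\in\mathcal E$ has $a_ie<0$. For a pair $e,f$ considered in step $k$, let

$$Z=\{i<k\mid a_i\text{ was not dropped, and }a_ie=a_if=0\}.$$

In place of test (4), the original algorithm requires both of the following:

- **Test 1:** $\#Z\geqslant n-\#\mathcal C-2$.
- **Test 2:** no $g\in\mathcal E\setminus\{e,f\}$ satisfies $a_ig=0$ for all $i\in Z$.

(In [4] the processed rows of $Q$ are left out of $Z$, and the bound in Test 1 is lowered by their number. This is equivalent, because these rows vanish on $\mathcal E$.)

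If $\sigma_{k-1}(e+f)$ is not admissible, then neither algorithm retains $e*f$. For the other pairs we have:

**Property 4.2** *Consider a pair $e,f\in\mathcal E$ with $ae>0>af$ in Case I of step $k$. If $\sigma_{k-1}(e+f)$ is admissible, then Tests 1 and 2 together are equivalent to test (4).*

**Proof:** Write $\sigma=\sigma_{k-1}$, $u=e+f$ and $V=\{v\mid a_iv=0\text{ for all }i\in Z\}$. We claim that

$$V=\{v\mid\sigma(v)\subseteq\sigma(u)\}. \tag{5}$$

The inclusion $\supseteq$ is clear. Suppose that $v\in V$ and that $\sigma(v)\setminus\sigma(u)$ has a least element $i$. Then $a_i$ was dropped, so it is nonnegative on $\mathcal S_{i-1}$ by completeness. By the choice of $i$, both vectors $u\pm\varepsilon v$ lie in $\mathcal S_{i-1}$ for small $\varepsilon>0$. But one of the numbers $a_i(u\pm\varepsilon v)=\pm\varepsilon a_iv$ is negative. This proves (5).

Hence $\mathcal E\cap V=\mathcal E(u)$, and Test 2 is the same as test (4). Suppose that it holds. For $v\in V$ and small $\varepsilon>0$, the vector $u+\varepsilon v$ lies in $\mathcal S_{k-1}$ and has support $\sigma(u)$. Completeness then gives $v\in\operatorname{span}(\mathcal C\cup\{e,f\})$. Thus $n-\#Z\leqslant\dim V\leqslant\#\mathcal C+2$, which is Test 1. □

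By induction on $k$, every run of the original algorithm produces the same sets $\mathcal C,\mathcal E$ as a run of Algorithm 1.

### 4.3 Determine the cross-complementary sets

From now on $\mathcal C,\mathcal E$ denote the final output, $\sigma=\sigma_r$ and $\mathcal L=\mathcal L_r$. As in [4], a set $G\subseteq\mathcal E$ is *cross-complementary* if every vector of $\operatorname{cone}G$ satisfies the complementarity condition, and $\Gamma$ is the family of maximal such sets. In particular, $\Gamma=\{\emptyset\}$ if $\mathcal E=\emptyset$. By (3),

$$G\text{ is cross-complementary}\iff\sigma(G):=\bigcup_{e\in G}\sigma(e)\text{ is admissible}. \tag{6}$$

**Theorem 4.3** ([4, Theorem 4.11]) *Let $\mathcal C,\mathcal E$ be computed in exact arithmetic by Algorithm 1 or by the algorithm of [4], and let $\Gamma$ be the family of maximal cross-complementary subsets of $\mathcal E$. A vector $u$ solves (2) if and only if, for some $G\in\Gamma$,*

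$$u=\sum_{c\in\mathcal C}\lambda_cc+\sum_{e\in G}\kappa_ee\qquad\text{with }\lambda_c\in\mathbb R\text{ and }\kappa_e\geqslant0.$$

*No ray is redundant: $\mathcal C$ is linearly independent, and no $e\in\mathcal E$ lies in $\operatorname{span}\mathcal C+\operatorname{cone}(\mathcal E\setminus\{e\})$.*

**Proof:** By Proposition 4.1, $\mathcal C$ is a basis of $\mathcal L$, and $\mathcal E$ is complete and reduced.

A vector of the stated form satisfies all inequalities and has its support in the admissible set $\sigma(G)$, so it is a solution. Conversely, a solution $u$ lies in $\mathcal L+\operatorname{cone}\mathcal E(u)$. The set $\mathcal E(u)$ is cross-complementary by (6), so it is contained in some $G\in\Gamma$.

Finally, since $e\notin\mathcal L$, a representation of $e$ by the other rays would give some $g\in\mathcal E\setminus\{e\}$ a positive coefficient. Then $g\in\mathcal E(e)$ by (3), contrary to reducedness. □

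The geometric meaning of the output now follows as a consequence.

**Corollary 4.4** *Let $\mathcal K=\{u\mid Pu\geqslant0,\ Qu=0\}$. Each set $\mathcal L+\operatorname{cone}G$ with $G\in\Gamma$ is a face of $\mathcal K$. The map $e\mapsto\mathcal L+\operatorname{cone}\{e\}$ is a bijection from $\mathcal E$ onto the minimal proper faces of $\mathcal K$ that consist of solutions.*

**Proof:** Let $G\in\Gamma$ or $G=\{e\}$. By maximality or reducedness, $G$ contains every element of $\mathcal E$ with support in $\sigma(G)$. Completeness gives

$$\mathcal L+\operatorname{cone}G=\{u\in\mathcal K\mid\sigma(u)\subseteq\sigma(G)\}.$$

This is the face on which $\sum_{i\notin\sigma(G)}a_i$ vanishes. For $G=\{e\}$ its dimension is $\dim\mathcal L+1$, and distinct $e$ give distinct faces.

Now let $F$ be a minimal proper face that consists of solutions. Write $F=\mathcal K\cap\ker h$, with $h$ linear and nonnegative on $\mathcal K$, and represent a vector of $F\setminus\mathcal L$ as in Theorem 4.3. Then $h$ vanishes on $\mathcal L$ and on some $e$ with a positive coefficient. Comparing dimensions gives $F=\mathcal K\cap(\mathcal L+\mathbb Re)=\mathcal L+\operatorname{cone}\{e\}$. □

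**Remarks:**

1. By (6), computing $\Gamma$ is a finite search. Algorithm 3 of [4] numbers the rays and visits the cross-complementary sets, written as increasing sequences, in lexicographic depth-first order. It records a set if no later ray extends it and no recorded set contains it. This yields exactly $\Gamma$. Every maximal set is reached, because its initial segments are cross-complementary, and is then recorded. If a nonmaximal set $G$ has no extension by a later ray, then a maximal superset adds a ray preceding the last ray of $G$, and so was recorded earlier. The search may stop once a set contains all rays from its first one onward, since all subsequent sets are subsets of it.

2. Criterion (6) depends only on the sets $\sigma(e)\cap\bigcup_j\phi_j$. Rays for which these sets coincide belong to the same members of $\Gamma$, and rays for which this set is empty belong to all members. This justifies the preprocessing that precedes the search in [4].

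### 4.4 Solutions of the inhomogeneous ELCP

To (1) we associate the homogeneous ELCP in $u=(x,\tau)$ with the same groups and the constraints

$$Ax-\tau b\geqslant0,\qquad\tau\geqslant0,\qquad Bx-\tau d=0.$$

Let $\mathcal C,\mathcal E,\Gamma$ be as in Theorem 4.3 for this problem, and write $v=(x_v,\tau_v)$. Since $\tau\geqslant0$ is one of the constraints, $\tau$ vanishes on $\mathcal C$, and we can scale each $e\in\mathcal E$ so that $\tau_e\in\{0,1\}$. Split each $G\in\Gamma$ into $G^{\rm inf}$, where $\tau_e=0$, and $G^{\rm fin}$, where $\tau_e=1$.

**Theorem 4.5** ([4, Theorems 4.13 and 4.14]) *With this notation, $x$ solves (1) if and only if, for some $G\in\Gamma$ with $G^{\rm fin}\neq\emptyset$,*

$$x=\sum_{c\in\mathcal C}\lambda_cx_c+\sum_{e\in G^{\rm inf}}\kappa_ex_e+\sum_{e\in G^{\rm fin}}\mu_ex_e,$$

*where $\lambda_c\in\mathbb R$, $\kappa_e\geqslant0$, $\mu_e\geqslant0$ and $\sum_e\mu_e=1$. The solution set is a possibly empty union of faces of $\{x\mid Ax\geqslant b,\ Bx=d\}$.*

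**Proof:** The vector $x$ solves (1) exactly when $(x,1)$ solves the homogeneous problem. Apply Theorem 4.3. The last coordinate of the representation reads $\sum_e\mu_e=1$, and the other coordinates give the formula for $x$. Each face in Corollary 4.4 is obtained by turning some inequalities into equations, so its section at $\tau=1$ is empty or a face of the stated polyhedron. □

## 5 Example: a cone over a square

Let $u=(x,y,z)$ and

$$a_1u=z+x,\qquad a_2u=z-x,\qquad a_3u=z+y,\qquad a_4u=z-y,$$

with groups $\{1,4\}$ and $\{2,3\}$. The inequalities define a cone with extreme rays $(\pm1,\pm1,1)$. After four steps $\mathcal C$ is empty and, up to scaling, $\mathcal E$ consists of

$$e=(1,1,1)\quad\text{with support }\{1,3\},\qquad f=(-1,-1,1)\quad\text{with support }\{2,4\}.$$

Suppose that the fifth constraint is $x+y\geqslant0$. The pair $e,f$ passes test (4), although these rays are opposite corners of the square. The candidate $e*f=(0,0,4)$ has support $\{1,2,3,4\}$ and is discarded, leaving only $e$.

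Suppose instead that the fifth constraint is $x-y\geqslant0$. This row vanishes on $e$ and $f$, so it is dropped. Nevertheless it cuts the ray $(-1,1,1)$ off the cone.

Thus test (4) need not express adjacency in the surrounding cone, and a dropped row need not be redundant for that cone. A proof based on the cone has to account for both discrepancies. Proposition 4.1 and Property 4.2 make no claim about the faces of that cone.

## 6 Conclusions

The description of the ELCP solution set in [4] follows from one invariant: after each constraint, the stored rays represent the minimal nonempty supports of the current solutions, each exactly once. A cancellation shows that the pair test preserves this invariant, and a ratio test turns it into a representation of all solutions. The statements about faces and extreme rays are then corollaries.
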